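# NEXT-TOKEN TRAINING FROM FULL TRACES: QUADRATIC OVERFITTING, NEARLY LINEAR SAMPLE COMPLEXITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Does ordinary next-token training learn an autoregressive generator with unrestricted weights at the right rate? For memory-$d$ logistic generators at horizon $M$, Dewasurendra (2026) obtained a rate nearly linear in $d$ with an information-theoretic rho-estimator. The usual analysis of maximum likelihood gives $d^2$. We prove that in the well-specified model, every near-maximizer of the likelihood has trajectory Hellinger risk at most $\epsilon$, with probability $1-\delta$, after

$$O\left(\frac{d\log(Md/\epsilon)+\log(1/\delta)}{\epsilon}\right)$$

full trajectories. No norm constraint or regularization is used. This improves the rho-estimator's bound and is attainable in polynomial time.

The usual analysis cannot reach this rate. A generator can beat the truth's training log-likelihood by $\Omega(d^2)$ and still have risk $\Omega(\min\{1,d^2/n\})$ after $n$ trajectories. Moreover, every learner has worst-case excess test log loss $\Omega(d^2/n)$. Our proof compares the estimate with its midpoint to the truth. This cancels the gains from large logit changes, and a divisibility argument describes the remaining changes with nearly linearly many bits.

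The upper bound holds for all softmax generators with integer features, at a cost linear in their bit length. That cost is necessary for maximum likelihood. With real features, or with rational local probabilities of degree two, its risk can grow linearly in the horizon even though logarithmic growth is achievable.

## 1 INTRODUCTION

Autoregressive generators are trained by minimizing next-token log loss, which on full traces is maximum likelihood. Existing guarantees for this procedure cover the parameter space and pay the dimension times the logarithm of a weight bound (Foster et al., 2024; Rohatgi et al., 2025). That logarithm can be large. Consider the finite-memory class of Doron-Arad et al. (2026a),

$$p_w(1\mid s)=\sigma(\langle w,\mathrm{tail}_d(s)\rangle),\qquad w\in\mathbb R^d. \tag{1}$$

Some of its generators need weights exponential in $d$, so covering gives a rate of about $d^2/n$.

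Dewasurendra (2026) removed one factor of $d$. After the weights are exponentiated, the likelihood of an observed path becomes a rational function of low degree. A rho-estimator turns the resulting VC-subgraph bound into Hellinger risk $\widetilde O(d/n)$. That estimator uses bounded pairwise tests, so no single trace can have much influence on it. Log loss has no such protection. We ask whether the protection is needed: does maximum likelihood itself attain the observed-path rate?

There is a concrete reason for doubt. Within a trace, later features depend on earlier random tokens. We construct a generator in (1) whose trace contains $\Theta(d^2)$ fair coins, such that every outcome of those coins is predicted almost perfectly by another generator in (1). One trace can thus offer quadratically many nats to a wrong parameter. Any argument that uses only

$$L(\widehat w)\ge L(w_\star), \tag{2}$$

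where $L$ is the training log-likelihood, is therefore limited to $d^2/n$.

Maximum likelihood nevertheless attains the nearly linear rate. We replace (2) with

$$L(\widehat w)\ge L\left(\frac{\widehat w+w_\star}{2}\right). \tag{3}$$

A very large favorable change in a logit remains very large when halved, so its gain cancels in (3). Only moderate changes contribute. For integer features, the moderate changes along any adaptive sequence can be reconstructed online from at most $2d$ recorded values. The signs of the large changes, which can carry $d^2$ bits, never have to be recorded.

Integrality is also what makes the exponentiated likelihood rational. For maximum likelihood it has real statistical content. With $b$-bit features the risk can be of order $db/n$, although a different estimator has no dependence on $b$.

**Contributions.**

1. For softmax generators with $d$ parameters, $K$ tokens, and integer feature differences of norm at most $D$, we prove that every near-maximizer has Hellinger risk $O(d\log(nMKD)/n)$.
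2. For (1), this replaces the product of logarithms in Dewasurendra (2026) by a sum. It also answers that paper's question of whether a nearly linear rate is efficiently attainable.
3. In the same class, we show that the likelihood-ratio statistic can be $\widetilde\Theta(d^2)$ and that the minimax trajectory KL risk is $\widetilde\Theta(d^2/n)$.
4. We show that the factor $\log D$ is necessary for maximum likelihood, and that the guarantee does not extend to general polynomial path models.

## 2 Setting

Let $\mathcal X$ be a countable set of prompts and $\mathcal A$ an alphabet of size $K\ge2$. A state is a prompt followed by a string of tokens. A generator $p_w$ defines the trace law

$$Q_{w,x}(z)=\prod_{t=1}^M p_w(z_t\mid xz_{<t}).$$

We observe $n$ independent pairs with $X_i\sim P_X$ and $Z_i\sim Q_{w_\star,X_i}$. Both $P_X$ and $w_\star$ are arbitrary and unknown. With $h^2(P,Q)=1-\sum_z\sqrt{P(z)Q(z)}$, the risk is

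$$\mathcal R(w)=\mathbb E_X\,h^2(Q_{w_\star,X},Q_{w,X}).$$

Since $\mathrm{TV}^2\le2h^2$, the mean squared error for the conditional mean of any $[0,1]$-valued trace statistic is at most $2\mathcal R(w)$. This includes the final token.

List the $T=nM$ observed state-token pairs as $(s_1,z_1),\dots,(s_T,z_T)$, one trajectory after another, and put

$$L(w)=\sum_{t=1}^T\log p_w(z_t\mid s_t).$$

The supremum of $L$ may not be attained. We call $w$ an *$\eta$-maximizer* if $L(w)\ge\sup L-\eta$. The letters $c,C$ denote positive universal constants.

### 2.1 Integer softmax models

**Definition 1 (Integer softmax model).** A softmax model has

$$p_w(a\mid s)=\frac{\exp\langle w,\phi(s,a)\rangle}{\sum_{b}\exp\langle w,\phi(s,b)\rangle},\qquad w\in\mathbb R^d,$$

for a known feature map $\phi$. For $D\ge2$, it is a *$(d,D)$ integer softmax model* if $\phi(s,a)\in\mathbb Z^d$ and $\|\phi(s,a)-\phi(s,b)\|_2\le D$ for all $s,a,b$.

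Features may depend on the whole state. In (1), $\sigma(v)=1/(1+e^{-v})$, and $\mathrm{tail}_d(s)$ lists the last $d$ bits with zero padding. We denote this class by $\mathcal F_\sigma(d)$. It satisfies Definition 1 with $D=\max\{2,\sqrt d\}$. The definition also covers an added bias and the Boolean-feature multiclass model of Dewasurendra (2026).

That paper's *$(p,D)$ polynomial path models* are more general. They have $p$ real parameters, and their local probabilities are ratios of polynomials of degree at most $D$, with a common positive denominator at each state.

## 3 Main results

The main theorem bounds the risk of every parameter by its optimization error.

**Theorem 2 (Norm-free maximum likelihood).** *Consider a $(d,D)$ integer softmax model and $0<\delta<1$. With probability at least $1-\delta$, simultaneously for all $w\in\mathbb R^d$,*

$$\mathcal R(w)\le C\,\frac{\sup L-L(w)+d\log(nMKD)+\log(1/\delta)}{n}. \tag{4}$$

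The proof compares $w$ only with $(w+w_\star)/2$. It therefore also applies to maximization over any convex set containing $w_\star$.

### 3.1 Unrestricted logistic autoregression

**Corollary 3 (Next-token training for logistic generators).** *For $\mathcal F_\sigma(d)$ and $0<\epsilon,\delta<1$, suppose*

$$n\ge\frac C\epsilon\left[d\log(2Md/\epsilon)+\log(1/\delta)\right].$$

*With probability at least $1-\delta$, every $2$-maximizer has risk at most $\epsilon$. A rational $2$-maximizer can be computed in time polynomial in $n,M,d$.*

The one-step lower bound $\Omega((d+\log(1/\delta))/\epsilon)$ of Dewasurendra (2026, Theorem 6) shows that this is optimal up to one logarithm. Measured in log loss, the same class has quadratic complexity.

**Theorem 4 (Quadratic overfitting).** *Consider $\mathcal F_\sigma(d)$ with $d$ sufficiently large, $M\ge d^3$, and $n\ge2$.*

*(a) For some $w_\star$ and $P_X$, with probability at least $1/4$ there is a $w$ such that*

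$$L(w)\ge L(w_\star)+cd^2\qquad\text{and}\qquad\mathcal R(w)\ge c\min\{1,d^2/n\}.$$

*(b) For every learner $\widehat Q$, proper or not, there are $w_\star$ and $P_X$ such that*

$$\mathbb E\,\mathbb E_X\,\mathrm{KL}(Q_{w_\star,X}\,\|\,\widehat Q_X)\ge cd^2/n.$$

*(c) Put $H=d^2\log d+d\log(nM)$. For all $w_\star$ and $P_X$, we have $\sup L-L(w_\star)\le CH+\log(1/\delta)$ with probability at least $1-\delta$. Some learner has expected KL risk at most $CH/n$ for all $w_\star$ and $P_X$.*

### 3.2 Feature precision and rational generators

**Theorem 5 (The cost of precision).**

*(a) Let $d\ge2$, $k=\min\{M,\lfloor\log_3D\rfloor\}\ge16$, and $n\ge dk$. There are a binary $(d,D)$ integer softmax model and a prompt law with the following property. Under $w_\star=0$, with probability at least $1/25$, every $cdk$-maximizer has risk at least $cdk/n$.*

*(b) Every softmax model with arbitrary real features has a proper estimator whose risk is at most $C[d\log(nMK)+\log(1/\delta)]/n$ with probability at least $1-\delta$.*

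For binary tokens and fixed small $\delta$, the rate in (4) is therefore sharp up to a constant when the hypotheses of (a) hold and $nM\le D\le3^M$.

Rescaling all features changes neither the class of generators nor its likelihood maximizers. Taking $D=3^M$ and rescaling gives real features of norm at most one for which next-token training has risk $\Omega(dM/n)$. By (b), the linear horizon dependence is caused by the training objective.

Low algebraic degree does not suffice without the softmax structure.

**Theorem 6 (Failure for a rational generator).** *For $n\ge M\ge16$, there are a binary $(1,2)$ polynomial path model with parameter domain $\mathbb R$, a true parameter, and a prompt law such that, with probability at least $1/4$, every $(M/5)$-maximizer has risk at least $cM/n$.*

For this model, Theorem 3 of Dewasurendra (2026) gives a rho-estimator with risk $O(\log M\log n/n)$ at fixed confidence.

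## 4 Why moderate logit changes have short descriptions

A *reader* is a deterministic online rule. After seeing vectors $a_1,\dots,a_i$, it either outputs a real number or abstains.

**Lemma 7 (Online reconstruction).** *Let $N,B\ge1$ and $0<\tau\le1$. There is a family of at most $(4NBdD/\tau)^{2d}$ readers with the following property. For every sequence of at most $N$ vectors $a_i\in\mathbb Z^d$ of norm at most $D$, and every $v\in\mathbb R^d$, some reader in the family*

- *abstains only when $|\langle v,a_i\rangle|>B$, and*
- *is within $\tau$ of $\langle v,a_i\rangle$ whenever it does not abstain.*

*Proof.* A reader is specified by advice consisting of at most $2d$ indices and one value for each. The values are multiples of $\tau/(dD)$ in $[-B,B]$. There are at most $(1+3NBdD/\tau)^{2d}$ choices of advice.

The reader keeps a linearly independent list $b_1,\dots,b_r$, initially empty, with a stored value for each member. It processes $a_i$ as follows.

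1. If $a_i=\sum_jc_jb_j$ with all $|c_j|\le D$, it outputs the same combination of the stored values.
2. Otherwise, if the advice has a value for $i$, it outputs that value and stores it with $a_i$. If $a_i$ is outside the span of the list, it is appended. If $a_i$ is in the span, it replaces the first $b_j$ with $|c_j|>D$.
3. Otherwise, it abstains.

Given $v$ and the sequence, supply advice exactly when step 1 fails and $|\langle v,a_i\rangle|\le B$. The supplied value is $\langle v,a_i\rangle$ rounded toward zero. Stored values then have error at most $\tau/(dD)$, so all outputs have error at most $\tau$.

It remains to show that step 2 occurs at most $2d$ times. There are at most $d$ appends. Let $\Delta$ be the greatest common divisor of the $r\times r$ minors of the matrix $(b_1,\dots,b_r)$, with $\Delta=1$ for the empty list. It is a positive integer, and Hadamard's inequality gives $\Delta\le D^d$.

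After an append, Laplace expansion writes every new minor as an integer combination of old minors. Hence $\Delta$ does not decrease. A replacement multiplies every minor by $c_j$, so it multiplies $\Delta$ by $|c_j|>D$. There are therefore at most $d$ replacements. ∎

The volume spanned by the list would not serve as the potential, because an append can shrink it by an exponential factor.

## 5 From the midpoint comparison to trajectory risk

We prove Theorem 2. We may assume $d\le n$ and $\log(1/\delta)\le n$, since otherwise (4) follows from $\mathcal R\le1$. Put

$$\Gamma=d\log(nMKD)+\log(1/\delta),\qquad N=TK^2,$$

$$\Lambda_0=4\log(TK/\delta),\qquad\mathcal G=\{\Lambda_0+3j:0\le j\le N\}.$$

Fix $w$ and a gap $\Lambda>0$. Write $\bar w=(w+w_\star)/2$ and $p_\star=p_{w_\star}$. At a state $s$, which we suppress from the notation, the logit changes are

$$u(a)=\langle w-w_\star,\phi(s,a)\rangle.$$

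Join tokens $a,b$ when $|u(a)-u(b)|\le\Lambda$, and call the connected components *clusters*. The clusters are ordered by $u$, and consecutive clusters are separated by more than $\Lambda$. For a token $z$ in cluster $I$, define

$$A_I=\sum_{a\in I}\sqrt{p_\star(a\mid I)\,p_w(a\mid I)},\qquad \ell_{w,\Lambda}(s,z)=1-p_w(I)A_I\in[0,1].$$

This loss dominates the one-step Hellinger distance in expectation:

$$\mathbb E_{z\sim p_\star}\ell_{w,\Lambda}(s,z)=1-\sum_Ip_\star(I)p_w(I)A_I\ge1-\sum_I\sqrt{p_\star(I)p_w(I)}\,A_I=h^2(p_\star,p_w). \tag{5}$$

**Lemma 8 (Midpoint inequality).** *If $z\in I$ and $p_\star(z)\ge e^{-\Lambda/4}$, then*

$$\ell_{w,\Lambda}(s,z)\le\log\frac{p_{\bar w}(z)}{p_w(z)}+\log\frac{p_{\bar w}(z\mid I)}{p_\star(z\mid I)}+e^{-\Lambda/4}.$$

*Proof.* The softmax form gives $p_{\bar w}(z\mid I)=\sqrt{p_\star(z\mid I)p_w(z\mid I)}/A_I$. Therefore

$$\log\frac{p_w(z)}{p_{\bar w}(z)}=\log\frac{p_{\bar w}(z\mid I)}{p_\star(z\mid I)}+2\log A_I+\log\frac{p_w(I)}{p_{\bar w}(I)}. \tag{6}$$

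Let $I^+$ and $I^-$ be the unions of the clusters above and below $I$. Both $p_w/p_{\bar w}$ and $p_{\bar w}/p_\star$ are proportional to $e^{u/2}$. Hence

$$\frac{p_{\bar w}(I^+)}{p_{\bar w}(I)}\le e^{-\Lambda/2}\frac{p_w(I^+)}{p_w(I)},\qquad\frac{p_{\bar w}(I^-)}{p_{\bar w}(I)}\le e^{-\Lambda/2}\frac{p_\star(I^-)}{p_\star(I)}\le e^{-\Lambda/4}.$$

The two left-hand sides add up to $1/p_{\bar w}(I)-1$, so

$$\frac{p_w(I)}{p_{\bar w}(I)}\le p_w(I)+e^{-\Lambda/2}p_w(I^+)+e^{-\Lambda/4}p_w(I)\le p_w(I)+e^{-\Lambda/4}.$$

By $\log x\le x-1$, the last two terms of (6) sum to at most $-(1-A_I)-(1-p_w(I))+e^{-\Lambda/4}$. Finally, $\ell_{w,\Lambda}(s,z)\le(1-A_I)+(1-p_w(I))$. ∎

The middle term in Lemma 8 does not depend on the order of the clusters. This lets us control it with Lemma 7.

**Lemma 9 (Gain within clusters).** *With probability at least $1-\delta$, for every $w$ there is a $\Lambda\in\mathcal G$ such that*

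$$\sum_{t=1}^T\log\frac{p_{\bar w}(z_t\mid s_t,I_t)}{p_\star(z_t\mid s_t,I_t)}\le C\Gamma,$$

*where $I_t$ is the cluster of $z_t$ at $s_t$.*

*Proof.* Apply Lemma 7 with $B=\max\mathcal G\le11N$ and $\tau=1/(TK)$. Before $z_t$ is drawn, show the reader one difference $\phi(s_t,a)-\phi(s_t,b)$ for each unordered pair of distinct tokens. There are at most $N$ vectors in total.

Each reader and each $\Lambda\in\mathcal G$ define a forecast. Join two tokens when the reader's output for their pair is a number of absolute value at most $\Lambda$. In each component $I$, choose a rooted spanning tree by a fixed rule. Sum the signed outputs along the tree to obtain values $\widetilde u(a)$. Set

$$\widetilde p_t(a)=p_\star(I\mid s_t)\,\frac{p_\star(a\mid s_t)e^{\widetilde u(a)/2}}{\sum_{b\in I}p_\star(b\mid s_t)e^{\widetilde u(b)/2}},\qquad a\in I.$$

This is a probability distribution determined by $s_1,\dots,s_t$. Thus $\prod_t\widetilde p_t(z_t)/p_\star(z_t\mid s_t)$ has mean one. There are at most $\exp(Cd\log(nMKD))$ forecasts. Markov's inequality and a union bound show that, with probability at least $1-\delta$, all of them satisfy

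$$\sum_t\log\frac{\widetilde p_t(z_t)}{p_\star(z_t\mid s_t)}\le C\Gamma. \tag{7}$$

Fix a sample in this event and any $w$. Take the reader supplied by Lemma 7 for $v=w-w_\star$. Each of the at most $N$ numbers $|u(a)-u(b)|$ arising in the sample is within distance one of at most one element of $\mathcal G$. Some $\Lambda\in\mathcal G$ is therefore farther than one from all of them.

For this reader and gap, the components are exactly the clusters. On each cluster, $\widetilde u-u$ is within $K\tau=1/T$ of a constant. Each summand in (7) is then within $1/T$ of the corresponding summand in the lemma. ∎

To pass from the sample to the population, we cap the loss of each trajectory:

$$F_{w,\Lambda}(x,z)=\min\left\{1,\sum_{t=1}^M\ell_{w,\Lambda}(xz_{<t},z_t)\right\}.$$

We allow $\Lambda=\infty$, which gives a single cluster. The next two lemmas are proved in Appendices A and B. They hold for arbitrary real features.

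**Lemma 10.** *For all $w$ and $\Lambda$, we have $\mathcal R(w)\le48\,\mathbb EF_{w,\Lambda}(X,Z)$.*

**Lemma 11.** *With probability at least $1-\delta$, for all $w$ and all $\Lambda\in\mathcal G\cup\{\infty\}$,*

$$n\,\mathbb EF_{w,\Lambda}\le3\sum_{i=1}^nF_{w,\Lambda}(X_i,Z_i)+C[d\log(nMK)+\log(1/\delta)].$$

*Proof of Theorem 2.* With probability at least $1-\delta$, every observed token has true conditional probability at least $\delta/(TK)=e^{-\Lambda_0/4}$. Intersect this event with those of Lemmas 9 and 11.

Given $w$, choose $\Lambda$ by Lemma 9 and sum Lemma 8 over the sample. Since $Te^{-\Lambda/4}\le1$,

$$\sum_{i=1}^nF_{w,\Lambda}(X_i,Z_i)\le\sum_{t=1}^T\ell_{w,\Lambda}(s_t,z_t)\le L(\bar w)-L(w)+C\Gamma.$$

Lemmas 10 and 11 now give $n\mathcal R(w)\le144[L(\bar w)-L(w)]+C\Gamma$. Use $L(\bar w)\le\sup L$ and replace $\delta$ by $\delta/3$. ∎

## 6 Lower bounds and interpretation

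All three lower bounds use a trace that carries out a search whose questions are answered by fair coins. Each new question is consistent with the earlier answers, so some threshold explains the whole trace afterwards.

For Theorem 4, the generator searches for $k=\Theta(d)$ numbers of $k$ bits each. A competing generator stores the outcomes in its weights and predicts all $k^2$ coins. If the search prompt appears once in the sample, the competitor can spend part of this gain on being wrong elsewhere and still beat the truth. If the prompt does not appear, and the truth is one of these competitors, then $k^2$ bits of its trace cannot be predicted. Appendix D implements the search inside $\mathcal F_\sigma(d)$.

Maximum likelihood is unharmed in that example because the midpoint receives the same gain. For Theorem 5, integer features of growing size magnify the search interval at each step. Every answer then has a moderate margin, proportional to one parameter $\beta$. Halving $\beta$ loses likelihood on every answer, so one trace can outweigh order $k$ direct observations of $\beta$. Appendix E gives this construction and its rational version.

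Theorem 4 also constrains inference. A confidence region $\{w:L(w)\ge\sup L-r\}$ with a deterministic radius $r$ and uniform coverage above $3/4$ needs $r=\Omega(d^2)$. This holds even though its maximizers have risk $\widetilde O(d/n)$.

## 7 Related work

**Autoregressive chain-of-thought theory.** Joshi et al. (2025) introduced the deterministic model, for which Li (2026) obtained optimal horizon-free rates. Doron-Arad et al. (2026a) introduced the stochastic model and gave an efficient logistic learner using $\widetilde O(d^2/\epsilon)$ traces. The closest work is Dewasurendra (2026), whose rho-estimator gives a nearly linear bound and also handles misspecification. Doron-Arad et al. (2026b) proved that the end-to-end VC dimension of autoregressive thresholds is $\Theta(d^2)$. Appendix D shares their devices of storing digits in weights, extracting them by comparisons, and separating gates by residues. We need all the digits in one trace, with no bias term and with comparisons that can be replaced by coins.

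**Likelihood and trajectory learning.** Foster et al. (2024) and Rohatgi et al. (2025) bound the Hellinger risk of log-loss training for norm-bounded linear models. The latter also show error amplification under misspecification, whereas Theorems 5 and 6 are well specified. Chen et al. (2025) give coverage guarantees through uniform covering numbers, and a horizon-dependent KL lower bound for proper learners. Theorem 4(b) applies to improper learners too. Chardon et al. (2026) study norm-free likelihood ratios in logistic regression with fixed designs. Theorem 4(a) exploits the adaptive design inside a trace. That adaptive designs can mislead least squares goes back to Lai & Wei (1982).

**Ideas used in the upper bound.** Comparing a likelihood maximizer with a mixture of itself and the truth is classical for convex density classes (van de Geer, 2000). We take the midpoint in parameter space. The exchange step in Lemma 7 is that of barycentric spanners (Awerbuch & Kleinberg, 2008), and indexing online rules by their update times follows Ben-David et al. (2009). Woodruff & Yasuda (2022) use integrality in a related way to remove condition numbers from online leverage-score bounds. Lemma 10 is a form of the standard localization by Hellinger processes (Jacod & Shiryaev, 2003), and Lemma 11 uses standard symmetrization. To our knowledge, the cluster decomposition and the resulting norm-free bound for maximum likelihood are new.

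## 8 Conclusion

Next-token training learns well-specified unrestricted logistic generators at a nearly linear rate, although its objective can overfit by a quadratic amount. For softmax generators in general, its worst-case risk grows with the bit length of the features, a cost that other estimators avoid. It remains open whether exact maximum likelihood needs the logarithm in Corollary 3, and whether quadratic overfitting occurs at horizons well below $d^3$.

## Reproducibility Statement

The paper is theoretical. Sections 4 and 5, with Appendices A and B, prove Theorem 2. Appendix C proves Corollary 3 and Theorem 4(c). Appendices D and E prove the remaining statements. Beyond elementary facts, the proofs use only the ellipsoid method and the finite-class rho-estimation bound stated in Appendix E.2.

## A FROM TOKEN LOSSES TO HELLINGER DISTANCE

We prove Lemma 10 for a fixed prompt. Let $P$ and $Q$ be the trace laws of $w_\star$ and $w$. All expectations are under $P$.

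Let $A_t$ be one minus the squared Hellinger distance between the two next-token laws at step $t$. Put

$$\Pi_t=\prod_{r\le t}A_r,\qquad\mu=\mathbb E(1-\Pi_M).$$

The value $\Pi_t$ is known before token $t$ is drawn.

Let $Q'$ use $p_w$ at step $t$ when $\Pi_t\ge1/2$, and $p_\star$ otherwise. The product $\Pi'$ of its one-step affinities with $P$ satisfies $\Pi'\ge\max\{1/2,\Pi_M\}$. Put $Y=\sqrt{Q'/P}$ and $\chi=h^2(P,Q')$. Then

$$\mathbb E[Y/\Pi']=1,\qquad\mathbb EY=1-\chi,\qquad\mathbb E(Y-1)^2=2\chi.$$

The first identity holds because $Y/\Pi'$ is a product of factors with conditional mean one. Since $y\le2+(y-1)^2/4$, every $[0,1]$-valued $f$ satisfies

$$\mathbb E[Yf]\le2\,\mathbb Ef+\chi/2. \tag{8}$$

Take $f=1/\Pi'-1\le\min\{1,2(1-\Pi_M)\}$. Then $\chi=\mathbb E[Yf]\le4\mu+\chi/2$, so $\chi\le8\mu$.

The laws $Q$ and $Q'$ agree on traces with $\Pi_M\ge1/2$, and $P(\Pi_M<1/2)\le2\mu$. Applying (8) again gives

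$$h^2(P,Q)\le\chi+\mathbb E[Y\mathbf 1\{\Pi_M<1/2\}]\le\tfrac32\chi+4\mu\le16\mu.$$

Let $\ell_t$ be the loss of token $t$, and write $F=F_{w,\Lambda}$. Let $\rho$ be the first time at which $\sum_{r\le t}\ell_r\ge1$, or $M$ if there is none. Then

$$1-\Pi_M\le\sum_{t\le\rho}(1-A_t)+\mathbf 1\{\rho<M\}.$$

The event $\{t\le\rho\}$ is known before token $t$. By (5), the expected sum on the right is therefore at most $\mathbb E\sum_{t\le\rho}\ell_t\le2\,\mathbb EF$. Also $P(\rho<M)\le\mathbb EF$. Hence $\mu\le3\,\mathbb EF$. Averaging over prompts completes the proof. ∎

## B UNIFORM COMPARISON ACROSS TRAJECTORIES

We prove Lemma 11. Fix $2n$ prompt-trace pairs and a gap $\Lambda$. Put $m=8KT^2$. For every visited state and every ordered pair of tokens, let $y=\phi(s,a)-\phi(s,b)$. Record the signs of the affine functions

$$\langle w,y\rangle-\log(j/m),\qquad1\le j\le m. \tag{9}$$

If $\Lambda<\infty$, also record the signs of $\langle w-w_\star,y\rangle\pm\Lambda$.

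Suppose $w$ and $w'$ have the same record. They have the same clusters at every visited state. In any nonempty set $S$ of tokens, they also have a common most likely token. The probability ratios to that token lie in $[0,1]$, agree within $1/m$, and sum to at least one. Normalizing gives

$$\mathrm{TV}\big(p_w(\cdot\mid S),p_{w'}(\cdot\mid S)\big)\le K/m.$$

Taking $S=\mathcal A$ shows that $p_w(I)$ changes by at most $K/m$. Taking $S=I$ and using Cauchy–Schwarz shows that $A_I$ changes by at most $\sqrt{2K/m}$. Thus each token loss changes by at most $1/T$, and each trajectory loss by at most $1/n$.

Any $J$ affine functions on $\mathbb R^d$ have at most $(2J+1)^d$ sign vectors. Here $J\le2TK^2(m+2)$, and there are $N+2$ gaps. On any $2n$ pairs, the class $\{F_{w,\Lambda}\}$ therefore has an internal sup-norm $1/n$-cover of size at most $W$, where $\log W\le Cd\log(nMK)$.

Write $O_i=(X_i,Z_i)$, and let $O_i'$ be independent copies. Put

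$$U=\sup_F\Big[n\,\mathbb EF-3\sum_iF(O_i)\Big].$$

By Jensen's inequality,

$$\mathbb Ee^{U/2}\le\mathbb E\sup_F\exp\Big(\tfrac12\sum_i[F(O_i')-3F(O_i)]\Big).$$

The right side is unchanged if each $O_i$ is independently swapped with $O_i'$ with probability $1/2$. Condition on the $2n$ pairs and replace the class by its cover. This costs a factor of at most $e^2$. For $a,b\in[0,1]$,

$$\tfrac12\big(e^{(a-3b)/2}+e^{(b-3a)/2}\big)=e^{-(a+b)/2}\cosh(a-b)\le e^{-(a+b)/2+(a-b)^2/2}\le1.$$

Summing over the cover gives $\mathbb Ee^{U/2}\le e^2W$. Hence $U\le4+2\log(W/\delta)$ with probability at least $1-\delta$. ∎

## C BOUNDED NEAR-MAXIMIZERS AND SAMPLE BOUND

The next lemma uses Cramer's rule, as in the covering argument of Doron-Arad et al. (2026a).

**Lemma 12.** *In a $(d,D)$ integer softmax model, every sample has a $1$-maximizer with $\|w\|_\infty\le2TKdD^d$.*

*Proof.* Choose a $\tfrac12$-maximizer $w_0$ with $L(w_0)\ge L(0)=-T\log K$. Define the margins

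$$m_{t,a}(w)=\langle w,\phi(s_t,z_t)-\phi(s_t,a)\rangle,$$

so that $-L(w)=\sum_t\log\sum_ae^{-m_{t,a}(w)}$. Every margin of $w_0$ is at least $L(w_0)\ge-2TK$.

Consider the nonempty polyhedron given by

$$m_{t,a}(w)\ge\min\{m_{t,a}(w_0),\,2TK\}\qquad\text{for all }t,a.$$

On it, $L(w)\ge L(w_0)-TKe^{-2TK}\ge\sup L-1$.

A minimal face of this polyhedron is the solution set of $r\le d$ independent equalities among the constraints. Choose a nonsingular $r\times r$ submatrix and set the other coordinates to zero. Its determinant is a nonzero integer, its cofactors have magnitude at most $D^d$, and the right-hand sides have magnitude at most $2TK$. Cramer's rule gives the bound. ∎

*Proof of Corollary 3.* For any constant $C_1\ge1$, we have $d\log n\le d\log(C_1d/\epsilon)+\epsilon n/C_1$. Substituting this into (4), with $C_1$ large, gives the sample bound.

The function $L$ is concave and $TD$-Lipschitz, and it can be evaluated to any precision in polynomial time. The logarithm of the radius in Lemma 12 is polynomial in $n,M,d$. The ellipsoid method (Grötschel et al., 1988) therefore finds, in polynomial time, a rational point whose value is within one of the maximum over that box. ∎

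*Proof of Theorem 4(c).* Round the box in Lemma 12 to a grid $\mathcal W$ of mesh $1/(TdD)$. The grid does not depend on the data, and it contains a $2$-maximizer for every sample. For $\mathcal F_\sigma(d)$, it satisfies $\log|\mathcal W|\le CH$. Each $e^{L(w)-L(w_\star)}$ has mean one, so a union bound proves the first claim.

For the second claim, use the grid for $n+1$ trajectories. Its uniform mixture gives every sample at least $e^{-2}/|\mathcal W|$ times its true conditional likelihood. By the chain rule, the expected KL risks of the mixture's $n+1$ predictive trace laws sum to at most $2+\log|\mathcal W|$. Each uses at most $n$ observations. By convexity, their average has risk at most $CH/n$, as in Yang & Barron (1999). ∎

## D QUADRATIC OVERFITTING DETAILS

### D.1 Several tracks in one generator

A *track network* with $g$ tracks and depth $J$ emits bits $Y_t^1,\dots,Y_t^g$ in each frame $t$, in that order. The bit $Y_t^a$ has logit

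$$\beta_a+\sum_{b\ne a}\sum_{j=0}^JW_{a,b,j}Y^b_{t-j},$$

where $j=0$ is allowed only for $b<a$. A *history* specifies the $J+1$ frames before the start.

**Lemma 13.** *For every $g$ there are an integer $\kappa$ and an injective encoding of frames as $\kappa$-bit words with the following property. Let $d\ge\kappa(J+1)$. For every network and every $M$, there is a sequence of generators in $\mathcal F_\sigma(d)$ whose trace laws, from every encoded history, converge to the law of the first $M$ bits of the encoded run.*

*Proof.* Prepend three clock tracks, all equal to one in the history, and renumber the tracks $1,\dots,g+3$. Give track 1 the logit $\Omega Y^2_{t-1}$, and give tracks 2 and 3 the logit $\Omega Y^1_t$. Replace each bias $\beta_a$ by $\beta_aY^1_t$.

Put $\kappa=4^{g+4}$. Encode a frame by writing track $a$ at offset $o_a=4^a$ and zeros elsewhere. A sum of at most three offsets is below $\kappa$ and determines its summands. In particular, the differences $o_a-o_b$ with $a\ne b$ are distinct and nonzero modulo $\kappa$.

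Index the coordinates of $w$ by lag, and assign them as follows.

- Lag $\kappa j+o_a-o_b$ receives $W_{a,b,j}$.
- A lag in $\{1,\dots,\kappa-1\}$ that is congruent to no difference of offsets receives $-\Omega^2$.
- Every other lag receives zero.

Suppose all earlier tokens are validly encoded. At a track offset, every earlier one lies at a lag congruent to a difference of offsets. The logit is then exactly the network's logit.

Now consider an offset $r$ that belongs to no track. Each clock $a\in\{1,2,3\}$ has a one at a lag below $\kappa$ that is congruent to $r-o_a$. Suppose none of these three lags has weight $-\Omega^2$. Then for each clock $a$ we can write $r\equiv o_a+o_b-o_e$. Here $e\notin\{a,b\}$, because $r$ is not a track offset.

Two such representations give $o_a+o_b+o_{e'}=o_{a'}+o_{b'}+o_e$. This forces $e=e'$ and $\{a,b\}=\{a',b'\}$. One pair cannot contain all three clocks, which is a contradiction. Hence the logit at $r$ is at most $-\Omega^2+O(\Omega)$. Let $\Omega\to\infty$. ∎

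Further limits of the network weights give deterministic threshold gates. They also give gates that output zero unless an enabling bit is one, in which case they toss a coin of prescribed bias. A track can read its own past through an added copy track. A Boolean formula of constant size needs a constant number of auxiliary tracks, which are read only within the current frame. Lemma 13 extends to all these networks, since a finite-horizon law is continuous in its local probabilities.

### D.2 The search

Fix $k\ge2$. Write each frame number $t\ge0$ as

$$t=k(k+1)i+kj+l,\qquad0\le j\le k,\quad0\le l<k.$$

We call $i$ the epoch, $j$ the round, and $l$ the phase. Consider the following tracks, evaluated in the order shown.

| Track | Rule | Value during the search |
|---|---|---|
| $\mathsf A_t$ | $\mathsf A_{t-k}$ | $\mathbf 1\{l=0\}$ |
| $\mathsf B_t$ | $\mathsf B_{t-k-1}$ | $\mathbf 1\{l=j\}$ |
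| $\mathsf F_t$ | $(\mathsf A_t\wedge\mathsf B_t)\vee(\neg\mathsf A_t\wedge\mathsf F_{t-1})$ | $\mathbf 1\{j=0\}$ |
| $\mathsf P_t$ | $(\neg\mathsf F_t\wedge\mathsf P_{t-k})\vee(\mathsf F_t\wedge\neg\mathsf A_t\wedge\mathsf P_{t-k-1})$ | $\mathbf 1\{l=i\}$ |
| $\mathsf E_t$ | $\mathsf A_t\wedge\neg\mathsf F_t\wedge\bigvee_{r=1}^k\mathsf P_{t-r}$ | $\mathbf 1\{l=0,\ j\ge1,\ i<k\}$ |
| $\mathsf G_t$ | an answer if $\mathsf E_t=1$, otherwise $0$ | $\xi_{i,j-1}$ when $\mathsf E_t=1$ |
| $\mathsf H_t$ | $\mathsf G_t\vee(\neg\mathsf A_t\wedge\mathsf H_{t-1})$ | $\xi_{i,j-1}$ |
| $\mathsf R_t$ | $\neg\mathsf F_t\wedge(\mathsf R_{t-k}\vee(\mathsf B_{t-k}\wedge\mathsf H_t))$ | $\xi_{i,l}\mathbf 1\{l<j\}$ |

The array $\xi=(\xi_{i,j})_{0\le i,j<k}$ records the answers. Entries outside this range are zero.

The *search history* has the values in the last column for $0\le t<k$, and zeros earlier. Generation starts at $t=k$. Induction on $t$ verifies the last column for every sequence of answers. For $\mathsf B$, note that $t\equiv l-j\pmod{k+1}$. The pointer $\mathsf P$ advances one phase in round zero of each new epoch and vanishes in epoch $k$. Thus exactly $k^2$ answers are requested.

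In the *coin network*, the answers are independent fair bits. For a fixed array $\xi$, put $\vartheta_i=\sum_{l<k}2^{-l}\xi_{i,l}$. The *$\xi$-network* instead uses

$$\mathsf G_t=\mathsf E_t\wedge\mathbf 1\left\{\sum_{l=0}^{k-1}2^{-l}(\mathsf R_{t-k+l}+\mathsf B_{t-k+l})\le\sum_{l=0}^{k-1}\vartheta_l\,\mathsf P_{t-k+l}\right\}.$$

This is a single threshold gate, with a large weight on $\mathsf E_t$. At the start of round $j+1$ of epoch $i$, if the earlier answers agree with $\xi$, it tests

$$\sum_{l<j}2^{-l}\xi_{i,l}+2^{-j}\le\vartheta_i.$$

This holds exactly when $\xi_{i,j}=1$. The $\xi$-network therefore deterministically reproduces the run of the coin network whose answers are $\xi$.

Add two more tracks. The track $\mathsf U$ always emits zero. The track $\mathsf V$ emits zero unless $\mathsf U_{t-1}=1$. In that case it emits one with probability $1/2$ in the coin network, and $3/4$ in every $\xi$-network.

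The *idle history* is all zero. The *test history* is zero except for $\mathsf U$ in its last frame. From either history, all tracks in the table remain zero. The idle run is thus the same for all networks, and the test run contains one random choice.

All these networks have the same constant number of tracks and depth $k+1$. Take $k=\lfloor d/\kappa\rfloor-2$. Lemma 13 applies, and every answer appears within $\kappa k^2(k+1)\le d^3\le M$ tokens.

### D.3 Proof of Theorem 4(a) and (b)

For (a), first take the coin network itself as the truth. Give the search prompt mass $1/n$ and the test prompt mass $\lambda=\min\{1/2,k^2/(20n)\}$. Give the remaining mass to the idle prompt.

The search prompt occurs exactly once with probability at least $1/e$. By Markov's inequality, the test prompt occurs more than $k^2/2$ times with probability at most $1/10$. So with probability greater than $0.26$, the sample has one search trace and at most $k^2/2$ test traces.

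On this event, let $\xi$ be the observed answers. The $\xi$-network has likelihood ratio $2^{k^2}$ on the search trace, at least $1/2$ on each test trace, and one on each idle trace. Its total log-likelihood ratio is at least $(k^2/2)\log2$. Its risk is at least

$$\lambda\,h^2(\mathrm{Ber}(1/2),\mathrm{Ber}(3/4))>0.03\lambda.$$

There are finitely many arrays and samples. Sufficiently accurate approximations from Lemma 13 therefore preserve these conclusions, with probability at least $1/4$ and slightly smaller constants.

For (b), give the search prompt mass $1/(n+1)$ and the idle prompt the rest. Let the truth approximate the $\xi$-network for a uniformly random $\xi$, and let $Q_\xi$ be its trace law on the search prompt. Choose the approximations accurate enough that two conditions hold.

- For every $\xi$, the sample consists of $n$ copies of the ideal idle pair with probability at least $1/3$.
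- The mutual information between $\xi$ and a search trace is at least $k^2/2$.

This is possible because the limiting values are at least $1/e$ and exactly $k^2\log2$, respectively. On the idle sample, the learner's output does not depend on $\xi$. For any fixed law $Q$, the average of $\mathrm{KL}(Q_\xi\|Q)$ over $\xi$ is at least the mutual information. The average risk is therefore at least $k^2/(6(n+1))$. ∎

## E FEATURE PRECISION AND RATIONAL MODELS

### E.1 Proof of Theorem 5(a)

Write binary tokens as signs $y_t\in\{-1,1\}$. Form $b=\lfloor d/2\rfloor$ disjoint blocks of two parameters $(\alpha,\beta)$. Each block has a search prompt and a test prompt.

On the test prompt, the first token has logit $\beta$. On the search prompt, token $t\le k$ has logit

$$u_t=3^{t-1}\alpha-2\beta\sum_{r<t}3^{t-1-r}y_r. \tag{10}$$

All other logits are zero, including those on one additional idle prompt. The features are integer vectors of norm at most $3^k\le D$. Under $w_\star=0$, every token is fair.

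For an observed search trace, put $\mu_t=2\sum_{r=t}^k3^{t-1-r}y_r$ and $\alpha'=\alpha-\beta\mu_1$. Then

$$u_t=\beta\mu_t+3^{t-1}\alpha',\qquad\tfrac13\le y_t\mu_t\le1. \tag{11}$$

At $(\alpha',\beta)=(0,9)$, the first $k$ tokens have log-likelihood at least $k\log\sigma(3)\ge-0.05k$.

Suppose $y_{k-1}\ne y_k$. Set $\lambda_t=1/2$ for $t\le k-2$. Then $|\sum_{t\le k-2}\lambda_ty_t3^{t-1}|\le3^{k-2}/4$, so we can choose $\lambda_{k-1},\lambda_k\in[0,1/4]$ with $\sum_{t\le k}\lambda_ty_t3^{t-1}=0$.

Use $\log\sigma(x)\le x/2-\log2$ for $t\le k-2$, and $\log\sigma(x)\le\lambda_tx$ for the last two tokens. The terms in $\alpha'$ cancel. For every $\alpha'$ and every $|\beta|\le1/2$, we obtain

$$\sum_{t\le k}\log\sigma(y_tu_t)\le\frac k4-(k-2)\log2\le-0.44k+1.4.$$

Give each search prompt mass $1/n$ and each test prompt mass $k/(1000n)$. These masses sum to at most one because $n\ge dk$. Give the rest to the idle prompt.

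Call a block *misleading* if it has exactly one search trace, that trace has $y_{k-1}\ne y_k$, and it has at most $k/100$ test traces. Each block is misleading with probability at least $1/(2e)-1/10>2/25$. The fraction of misleading blocks lies in $[0,1]$ and has mean at least $2/25$. It is therefore at least $1/25$ with probability at least $1/25$.

A test token has log-likelihood at least $-10$ at $\beta=9$, and at most zero for every $\beta$. In a misleading block, every choice with $|\beta|\le1/2$ thus falls short of the block's supremum by at least

$$0.39k-1.4-0.1k\ge k/5.$$

The log-likelihood is a sum over blocks. So a $(bk/250)$-maximizer has $|\beta|\le1/2$ in at most $b/50$ misleading blocks. On the event above, it has $|\beta|>1/2$ in at least $b/50$ blocks. The test prompt of each such block contributes at least $ck/n$ to the risk. ∎

### E.2 Proof of Theorem 5(b)

We use the following finite-class result (Baraud & Birgé, 2018; Rohatgi et al., 2025, Section 3). Given a finite set $\mathcal W$ of generators and $n$ independent trajectories, a rho-estimator selects $\widehat w\in\mathcal W$ without knowing $P_X$. With probability at least $1-\delta$,

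$$\mathcal R(\widehat w)\le C\left[\min_{w\in\mathcal W}\mathcal R(w)+\frac{\log(|\mathcal W|/\delta)}n\right].$$

After adjusting constants, we may use two independent samples of size $n$. On the first, choose one parameter for each realized sign vector of the functions (9). This gives a set $\mathcal W$ with $\log|\mathcal W|\le Cd\log(nMK)$.

Let $w'$ represent the sign vector of $w_\star$. Since $F_{w_\star,\infty}=0$, Appendix B shows that $F_{w',\infty}\le1/n$ on each trajectory of the first sample. Lemmas 10 and 11 bound $\mathcal R(w')$ by the claimed rate. Apply the finite-class estimator to $\mathcal W$ on the second sample. ∎

### E.3 Proof of Theorem 6

Use (10) with $k=M$, $\alpha=1$, and $\beta=\theta\in\mathbb R$. On the search prompt, let the next sign $y$ have probability

$$\frac{(\theta+yu_t)^2}{2(\theta^2+u_t^2)}=\frac12+\frac{y\theta u_t}{\theta^2+u_t^2}.$$

The denominator is positive because $u_t=3^{t-1}$ at $\theta=0$. On the test prompt, the first sign is positive with probability $1/2+\theta^2/(4+4\theta^2)$. All other tokens are fair. This is a $(1,2)$ polynomial path model. Let the truth be $\theta=0$.

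Give the search prompt mass $1/n$, the test prompt mass $M/(100n)$, and an idle prompt the rest. With probability at least $1/e-1/10>1/4$, the sample has exactly one search trace and at most $M/10$ test traces.

At $\theta=1/\mu_1$, equation (11) gives $u_t=\theta\mu_t$. Every observed search token then has probability at least $0.8$. The search trace has log-likelihood ratio at least $M\log1.6$ against the truth.

If $|\theta|\le1/2$, then $|u_t|\ge3^{t-1}/2$. The same ratio is then at most $\sum_t2\cdot3^{1-t}\le3$.

The log-likelihoods of any two parameters on one test trace differ by at most $\log2$. Hence every $|\theta|\le1/2$ falls short of $\sup L$ by at least

$$M\log1.6-3-\frac M{10}\log2>\frac M5.$$

Every $(M/5)$-maximizer therefore has $|\theta|>1/2$. Its test probability exceeds $0.55$, so its risk is at least $cM/n$. ∎

## F FURTHER SCOPE AND LIMITATIONS

Theorem 2 assumes a well-specified model. It does not replace the misspecified oracle inequality of Dewasurendra (2026), since log-loss training can amplify approximation error (Rohatgi et al., 2025).

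The theorem controls any optimizer through its suboptimality in training loss. It does not bound the number of gradient steps needed to make that suboptimality small. The polynomial running time in Corollary 3 comes from the ellipsoid method.

The prompt laws in the lower bounds depend on $n$. These are worst-case finite-sample statements, and they are compatible with classical likelihood asymptotics for a fixed model and prompt law.
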